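\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\t{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Vol}{\mathrm{Vol}}

\begin{document}

\title{Fermi-Bose machine with well-mixed pairs of Gaussian samples has an exact free energy at every width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fermi-Bose machine trains a layer by contracting pairs of inputs from one class and separating the other pairs. Its existing theory is a replica symmetric calculation for one neuron and disjoint pairs. We prove a variational formula for its free energy, at every temperature and in the ground state. We assume an isotropic Gaussian mixture, a sample size proportional to the dimension, a bounded continuous activation, and a Lipschitz pair cost that is convex in the squared distance. The formula covers fixed batches and also well-mixed pair lists, such as the list of all pairs, where the loss is no longer a sum of independent terms. In the mean-field normalization the convergence is uniform in the width, which may grow arbitrarily with the dimension. For two symmetric classes, disjoint pairs leave the weights unaligned with the signal below an explicit data density. With well-mixed pairs, tanh units and the hinge cost, the ground states approach the Bayes-optimal alignment at every density, as the weight decay rises to an explicit value.
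\end{abstract}

\maketitle

\section{Introduction}
Deep networks are usually trained by propagating a global error, and the result is often fragile under small input perturbations. Xie, Wang and Huang~\cite{FBM} proposed a local alternative, the Fermi-Bose machine (FBM), which applies a contrastive pair loss~\cite{HCL} to one layer at a time. Their main theoretical result is a replica symmetric (RS) free energy for Gaussian mixture data, whose order parameters give the test loss, the accuracy and the adversarial accuracy. The calculation is heuristic. It concerns one hidden neuron and independent pairs, so each sample is used once. Their experiments differ on both counts: the layer is wider than the input, and each mini-batch is paired exhaustively.

Rigorous results are now available for losses that are sums of independent terms. The RS formula holds for non-convex generalized linear models under a replicon condition~\cite{Vil}, and for Gaussian mixture classification with convex losses~\cite{CCGM}. The hierarchical formula predicted for the spherical perceptron~\cite{GR} was proved in 2026 for every bounded continuous potential~\cite{OAI}. Ref.~\cite{CM} reviews parallel proofs, including one for random potentials. Montanari and Zhou~\cite{MZ} conjectured a matrix version for several neurons. They also pointed out that additive objectives determine only the convex hull of the attainable laws of pre-activations. This is the obstacle here. When samples are reused, the FBM loss is an indefinite quadratic function of that law, and a formula for additive losses does not by itself determine its minimum.

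We prove an exact formula for the FBM on isotropic Gaussian mixtures, with fixed batches or with well-mixed reuse of samples (Theorem~\ref{main}). It needs no replicon condition, holds at every temperature, and is uniform in the width. It rests on computing the entropy of the weights that produce a prescribed law of pre-activations (Theorem~\ref{ldp}). We then show, for two symmetric classes, that reuse changes what the machine can learn (Theorem~\ref{reuse}).

Several ideas in the proofs come from earlier work. The upper bound adapts Mourrat's contact point argument~\cite{Mourrat}, and the lower bound adapts the Aizenman--Sims--Starr scheme~\cite{ASS}. The two are combined in recent solutions of non-convex models~\cite{CIM,CM}, and both rely on Panchenko's ultrametricity and synchronization theorems~\cite{Pbook,Pvec}. Vector spin glasses with Gaussian Hamiltonians are solved in Refs.~\cite{CHI,Chen}, the first of which prescribes the empirical law of the spins. A quenched large deviation principle for a hierarchical perceptron is proved in Ref.~\cite{BK}. Our comparison of widths follows the convexity argument for mean-field networks~\cite{Nit}.

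\section{Machine setting}
The samples come in $n$ independent blocks of a fixed size $B$. All limits are taken as the dimension $N\to\infty$ with $n/N\to\alpha\in(0,\infty)$. There are finitely many classes, and the classes in a block follow a fixed joint law. A sample of class $c$ is
\begin{equation}
x=N^{-1/2}(Ua_c+\Delta g).
\end{equation}
Here $g\sim\mathcal N(0,I_N)$ is independent noise, $U\in\R^{N\times J}$ has orthonormal columns, and $J$, $a_c\in\R^J$ and $\Delta>0$ are fixed.

The layer has $K$ neurons, with weights $W=(w_1,\dots,w_K)\in\R^{N\times K}$ and a continuous activation $\phi:\R\to[-1,1]$. For a list $\mathcal G$ of ordered pairs of samples, set
\begin{equation}
\begin{aligned}
D_W^2(x,x')&=\frac1K\sum_{k=1}^K[\phi(w_k\cdot x)-\phi(w_k\cdot x')]^2,\\
\mathcal L(W)&=\frac{n}{|\mathcal G|}\sum_{(i,j)\in\mathcal G}\ell_{c_ic_j}\big(D_W^2(x_i,x_j)\big)+\frac{\lambda_w}{2K}\|W\|^2 ,
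\end{aligned}
\end{equation}
where $\lambda_w>0$ and $\|\cdot\|$ is the Frobenius norm. Each cost $\ell_{cc'}:[0,4]\to\R$ is assumed convex and $L$-Lipschitz. The FBM takes $\ell(t)=t/2$ for boson pairs ($c=c'$) and $\ell(t)=\varphi(d_F-t)/2$ for fermion pairs ($c\ne c'$), where $\varphi$ is the hinge or a convex smoothing of it. The loss is in general not convex in $W$.

We treat two ways of forming pairs.

\emph{Fixed batches.} Here $B\ge2$, and $\mathcal G$ consists of all pairs of distinct samples in a common block. The model of Ref.~\cite{FBM} has $B=2$ and $K=1$.

\emph{Well-mixed reuse.} Here $B=1$, and $\mathcal G$ is any list, with repetitions allowed, such that almost surely
\begin{equation}\label{disc}
\mathrm{disc}(\mathcal G)=\max_{A,A'\subset[n]}\left|\frac{\#\{(i,j)\in\mathcal G:i\in A,\ j\in A'\}}{|\mathcal G|}-\frac{|A||A'|}{n^2}\right|\to0 .
\end{equation}
The list of all pairs qualifies. So do $P$ independent uniform pairs with $P/n\to\infty$, and exhaustively paired mini-batches of equal size reshuffled over $T\to\infty$ epochs. Indeed, for given $A,A'$, the Azuma--Hoeffding inequality bounds the probability of a fixed deviation $\delta$ by $2e^{-cP\delta^2}$ or $2e^{-cTn\delta^2}$, and there are only $4^n$ choices of $A,A'$.

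We use the mean-field normalization, in which the Gibbs measure has density proportional to $e^{-\beta K\mathcal L}$. The free energy is
\begin{equation}
f_{N,K}=-\frac1{\beta NK}\ln\int dW\,e^{-\beta K\mathcal L(W)},\qquad\text{or}\quad f_{N,K}=\frac1N\min_W\mathcal L(W)\quad\text{if }\beta=\infty .
\end{equation}
A property holds \emph{typically} if its Gibbs probability tends to one. For $\beta=\infty$ this means that it holds for all minimizers once $N$ is large.

A \emph{test observable} is $\epsilon_g(W)=\E\,\tilde\ell_{cc'}(D_W^2(x,x'))$, where the $\tilde\ell_{cc'}$ are Lipschitz and $(x,x')$ is a fresh pair with a fixed class law. Examples are the generalization loss and the fermion-pair distance of Ref.~\cite{FBM}.

\section{Results}
\subsection{A variational formula gives the free energy at every width}
Let $\mathcal O_N=\{V\in\R^{N\times K}:V^\t V=I\}$, with uniform probability measure $dV$. Complete $U$ to an orthogonal matrix $(U,U_\perp)$. For fixed $K$ and large $N$, write
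\[
W=\sqrt N\,(UM+U_\perp V\Sigma^{1/2}),\qquad M\in\R^{J\times K},\quad\Sigma\succeq0,\quad V\in\mathcal O_{N-J},
\]
with any choice of $V$ if $\Sigma$ is singular. For block $i$, let $y_i$ collect the classes $c_b$ and the vectors $\bar g_b=U^\t g_b$, $b\le B$. Let $G_i$ be the matrix with rows $g_b^\t U_\perp$. Our order parameter is
\begin{equation}
\omega(W)=(M,\Sigma,\nu_V),\qquad \nu_V=\frac1n\sum_{i=1}^n\delta_{(y_i,G_iV)} .
\end{equation}
Probability measures carry the weak topology, and $\nu(h)=\int h\,d\nu$.

A point $(y,z)$, where $z\in\R^{B\times K}$ has rows $z_b$, describes a block with pre-activations
\[
(a_{c_b}+\Delta\bar g_b)^\t M+\Delta z_b\Sigma^{1/2},\qquad b\le B .
\]
For fixed batches, let $\mathcal E(M,\Sigma,\nu)$ be the $\nu$-mean of the average pair cost in a block. For reuse, let it be the $\nu\otimes\nu$-mean of the cost of two samples. In both cases $\mathcal E$ is bounded and continuous. Test observables are bounded continuous functions of $(M,\Sigma)$.

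We next define the entropy of $\nu$. A path $q\in\mathcal Q$ consists of numbers $0=\zeta_0<\dots<\zeta_{r+1}=1$ and symmetric $K\times K$ matrices $0\preceq q_0\preceq\dots\preceq q_r\prec I$, for some $r\ge0$. We view it as the function equal to $q_j$ on $[\zeta_j,\zeta_{j+1})$. Put $q_{-1}=0$, $q_{r+1}=I$ and $\chi_j=\sum_{l>j}\zeta_l(q_l-q_{l-1})$. The matrix Crisanti--Sommers entropy~\cite{Ko} is
\begin{equation}
\Psi_S(q)=\frac12\Big[\tr(\chi_0^{-1}q_0)+\sum_{j=1}^r\frac1{\zeta_j}\ln\frac{\det\chi_{j-1}}{\det\chi_j}+\ln\det\chi_r\Big].
\end{equation}
Let $\mathcal H$ be the space of bounded continuous $h(y,z)$ whose first two derivatives in $z$ are bounded and continuous. Take $y$ distributed as $y_1$, and independent $B\times K$ matrices $\xi_0,\dots,\xi_{r+1}$, where $\xi_j$ has independent $\mathcal N(0,q_j-q_{j-1})$ rows. Define
\begin{equation}\label{rec}
X_{r+1}=h\Big(y,\sum_j\xi_j\Big),\qquad X_{j-1}=\frac1{\zeta_j}\ln\E_{\xi_j}e^{\zeta_jX_j},\qquad\Psi_E(h,q)=\E X_0,
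\end{equation}
and then
\begin{equation}\label{entropy}
\mathcal P(h)=\inf_{q\in\mathcal Q}[\Psi_S(q)+\alpha\Psi_E(h,q)],\qquad S(\nu)=\inf_{h\in\mathcal H}[\mathcal P(h)-\alpha\nu(h)] .
\end{equation}
Let $\mathcal A$ be the closure of $\{S>-\infty\}$. The free energy functional is
\begin{equation}\label{functional}
\mathcal F_K(\omega)=\alpha\mathcal E(\omega)+\frac{\lambda_w}{2K}\big(\|M\|^2+\tr\Sigma\big)-\frac1{\beta K}\Big[S(\nu)+\frac12\ln\det(2\pi e\Sigma)\Big].
\end{equation}
For $\beta=\infty$, the last term is replaced by $0$ if $\nu\in\mathcal A$ and by $+\infty$ otherwise.

\begin{theorem}\label{main}
Consider the setting above, with fixed batches or well-mixed reuse, and fix $\beta\in(0,\infty]$. The minimum $f_K=\min\mathcal F_K$ is finite and is attained on a compact set. The limit $f_\infty=\lim_Kf_K$ exists, and $0\le f_K-f_\infty\le2\alpha L/\sqrt K$. The following hold almost surely.

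(a) The free energy converges uniformly in the width:
\[
\sup_{K\ge1}|f_{N,K}-f_K|\longrightarrow0 .
\]
In particular $f_{N,K_N}\to f_\infty$ for every sequence $K_N\to\infty$.

(b) For fixed $K$, $\omega(W)$ typically lies in any given neighborhood of the set of minimizers of $\mathcal F_K$.

(c) Let $K=K_N\to\infty$. A test observable $\epsilon_g(W)$ typically lies in any given neighborhood of the set $\mathcal T$ of limits of $\epsilon_g(\omega_l)$, taken over sequences with widths $k_l\to\infty$ and $\mathcal F_{k_l}(\omega_l)\to f_\infty$.
\end{theorem}

The proof is given in Appendix~\ref{appmain}. Up to the bounds in (a), a layer as wide as its input, or wider, is thus described by order parameters of a size that does not depend on $N$.

\subsection{A concave entropy counts the weights behind each representation}
Under reuse, $\mathcal E$ is in general neither convex nor concave in $\nu$. To see why, take the FBM cost with two classes, and perturb $\nu$ while keeping the mass and the mean activity of each class. The second variation then comes from fermion pairs alone, and it changes sign when the perturbation of one class is reversed. We therefore need the entropy of every $\nu$, and its concave envelope would not suffice. The next theorem shows that the two agree.

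\begin{theorem}\label{ldp}
Fix $K$ and $B$. Let the $y_i$ be i.i.d. in a closed subset of a Euclidean space, with all moments finite. Let the $G_i$ be independent standard Gaussian $B\times N$ matrices, independent of the $y_i$. Write $\Vol(A)=\int1\{\nu_V\in A\}\,dV$. Almost surely, for all open $O$ and closed $F$,
\[
\liminf\frac1N\ln\Vol(O)\ge\sup_OS,\qquad\limsup\frac1N\ln\Vol(F)\le\sup_FS .
\]
The set $\mathcal A$ is compact, and $\{\nu_V:V\in\mathcal O_N\}\to\mathcal A$ almost surely, in the Hausdorff distance of the bounded Lipschitz metric. Moreover $\max_\nu[S(\nu)+\alpha\nu(h)]=\mathcal P(h)$ for $h\in\mathcal H$.
\end{theorem}

The proof occupies Appendices~\ref{apptools} and~\ref{appldp}. The last identity lets us locate the RS formula inside Theorem~\ref{main}. For $K=1$, $B=2$, $\phi=\tanh$ and smooth $\varphi$, it gives
\[
-\beta f_1=\max_{M,\Sigma}\Big[-\frac{\beta\lambda_w}2(M^2+\Sigma)+\frac12\ln(2\pi e\Sigma)+\mathcal P(-\beta\ell)\Big],
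\]
where $J=1$ and the pair cost $\ell$ is viewed as a function of $(y,z)$. Restrict $\mathcal P$ to constant paths, and put $\bar q=M^2+\Sigma$ and $Q=M^2+\Sigma q_0$. The functional becomes
\[
-\frac{\beta\lambda_w\bar q}2+\frac{Q-M^2}{2(\bar q-Q)}+\frac12\ln[2\pi e(\bar q-Q)]+\alpha\,\E_{c,v}\ln\E_u e^{-\beta\ell},
\]
with pre-activations $a_{c_b}M+\Delta\sqrt Q\,v_b+\Delta\sqrt{\bar q-Q}\,u_b$ and standard Gaussian $u_b,v_b$. This is the functional derived in the appendix of Ref.~\cite{FBM}, after its conjugate parameters are eliminated. Minimized over $Q$ and then maximized over $(M,\bar q)$, it is therefore an upper bound on $-\beta f_1$.

\subsection{Reuse gives both optimal accuracy and optimal robustness}
Now take the mixture of Ref.~\cite{FBM}. The classes are $c=\pm1$, their law is invariant under a global sign flip, $U=u$ is a unit vector, $a_c=cm$ with $m>0$, and $\phi=\tanh$. Let $\theta(w)\in[0,\pi/2]$ be the angle between a neuron $w$ and the line spanned by $u$. Under the worst $\ell_2$ attack of radius $\epsilon/\sqrt N$, the correctly oriented sign readout of $w$ has accuracy
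\begin{equation}\label{acc}
\mathrm{ACC}(\epsilon)=\Phi\Big(\frac{m\cos\theta(w)-\epsilon}{\Delta}\Big),
\end{equation}
where $\Phi$ is the normal distribution function. One angle thus controls both the clean and the adversarial accuracy. Put
\[
\tan\theta_*=\frac{\Delta}{m\sqrt\alpha},\qquad\lambda_c=2(\alpha m^2+\Delta^2).
\]
For uniformly random $u$, $\theta_*$ is asymptotically the smallest angle that any estimator can reach from $n$ labelled samples. This is known~\cite{Mig}, and we recall the reason in Appendix~\ref{appreuse}.

\begin{theorem}\label{reuse}
Consider this mixture with the FBM cost.

(a) Use disjoint pairs ($B=2$), let $u$ be uniformly random, and suppose $4\alpha m^4<\Delta^4$. Let $W$ be a Gibbs sample, or a minimizer selected using only the inputs and the pair types. For any width, temperature, $d_F$ and $\lambda_w$, we have $\E[|W^\t u|^2/\|W\|^2]\to0$, with the convention $0/0=0$.

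(b) Use well-mixed reuse and $\varphi(t)=\max(t,0)$. Let $\alpha,d_F>0$ be arbitrary and $0<\lambda_w<\lambda_c$. Almost surely, for all large $N$, every minimizer of every width is nonzero and satisfies
\[
\sum_{k=1}^K\frac{|w_k|^2}{\|W\|^2}\,\sin^2\big(\theta(w_k)-\theta_*\big)<1-\frac{\lambda_w}{\lambda_c}.
\]
\end{theorem}

The model with disjoint pairs thus has a range of $\alpha$ in which its neurons perform at chance level. With reuse and $\lambda_w\uparrow\lambda_c$, the neurons that carry the weight norm approach the best value of Eq.~\eqref{acc} among linear classifiers, for all attack strengths at once.

\section{Concluding remarks}
We have determined the free energy of one FBM layer on isotropic Gaussian mixtures, at every width and temperature, for fixed batches and for well-mixed reuse. The RS calculation is the constant-path restriction of the case of one neuron and disjoint pairs. The choice of pairs matters, since reuse removes a learning threshold present in that case.

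The results describe equilibrium and global minimizers, and say nothing about gradient descent. We do not prove that the minimizer of $\mathcal F_K$ is unique, nor decide when a constant path is optimal. Sparse random lists with a bounded number of pairs per sample fall under neither of our pairing rules, and we leave them open.

\appendix
\section{Cascades and overlaps}\label{apptools}
In this appendix and the next we work in the setting of Theorem~\ref{ldp}. A \emph{pattern} is an independent copy of $(y_1,G_1)$. Constants $C$ do not depend on $N$. Brackets denote Gibbs averages over independent replicas $V^l$, with overlaps $R_{ll'}=(V^l)^\t V^{l'}$.

\subsection{Results used from the literature}
\emph{(C1) Cascades}~\cite[Sec.~2.3 and Thm.~4.4]{Pbook}. Let $(p_\gamma)_{\gamma\in\mathbb N^r}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_r$. Attach independent variables to the vertices of the tree, identically distributed at each depth. Let $X(\gamma)$ be a fixed function $X_r$ of the variables on the path from the root to $\gamma$, with $\E[e^{X_r}\mid\text{root}]<\infty$. Define $X_0$ by the recursion in Eq.~\eqref{rec}. Given the root variable, $\ln\sum_\gamma p_\gamma e^{X(\gamma)}-X_0$ is a difference of two variables with the same integrable law, which depends only on the $\zeta_j$. In particular it has mean zero and bounded first moment. If two leaves are drawn with weights proportional to $p_\gamma e^{X(\gamma)}$, the depth $\gamma^1\wedge\gamma^2$ of their last common ancestor is at least $j$ with averaged probability $1-\zeta_j$.

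For the second fact, enumerate as $C_1,C_2,\dots$ all finite products of the functions $R\mapsto v^\t R^{\circ p}v$, where $v\in\mathbb Q^K$ and $R^{\circ p}$ is an entrywise power, $p\ge1$. Rescale $C_j$ by a positive constant so that its size and its Lipschitz constant on $\{\|R\|_{op}\le1\}$ are at most $4^{-j}$. Each $C_j(V^\t V')$ is a covariance on $\mathcal O_N$.

\emph{(C2) Synchronization and ultrametricity}~\cite{Pvec}, \cite[Ch.~2]{Pbook}. Let $(R_{ll'})$ be a limit in law of overlap arrays. Suppose that for all $j,k$ and all continuous functions $\Theta$ of the overlaps of $k$ replicas,
\begin{equation}\label{GG}
k\,\E[\Theta\,C_j(R_{1,k+1})]=\E\Theta\;\E C_j(R_{12})+\sum_{l=2}^k\E[\Theta\,C_j(R_{1l})].
\end{equation}
Then $R_{ll'}$ is a deterministic, symmetric, positive semidefinite, nondecreasing Lipschitz function of $\tr R_{ll'}$, and the off-diagonal array of traces is a limit in law of cascade arrays. Consequently $R_{12}$ has the law of $q^*(\zeta)$, where $\zeta$ is uniform on $[0,1)$ and $q^*$ is nondecreasing with $0\preceq q^*\preceq I$. Moreover there are $q^{(k)}\in\mathcal Q$, tending to $q^*$ in $L^1$, whose cascade arrays $(q^{(k)}_{\gamma^l\wedge\gamma^{l'}})_{l\ne l'}$ converge in law to $(R_{ll'})_{l\ne l'}$.

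We also use a Gaussian integral. If $\xi\sim\mathcal N(0,P)$ and $A$, $A\mp\zeta P$ are positive definite, then
\begin{equation}\label{gauss}
\frac1\zeta\ln\E e^{\pm\frac\zeta2(x+\xi)^\t A^{-1}(x+\xi)}=\pm\frac12x^\t(A\mp\zeta P)^{-1}x+\frac1{2\zeta}\ln\frac{\det A}{\det(A\mp\zeta P)} .
\end{equation}

\subsection{Comparison of paths}
The scalar form of the following computation appears in Refs.~\cite{CM,CCGM}.

\begin{lemma}\label{mono}
Let $h\in\mathcal H$, $\delta\ge0$ and $q,q'\in\mathcal Q$. If $\int_\zeta^1(q-q')\preceq\delta I$ for all $\zeta$, then $\Psi_E(h,q')\le\Psi_E(h,q)+\frac\delta2\sup\|\nabla_zh\|^2$.
\end{lemma}
\begin{proof}
Repeating values does not change $\Psi_E$, so we may use one grid for both paths. Fix a path on the segment between them. Regard $X_j$ as a function of $\xi_0+\dots+\xi_j$, and let $\tilde\E$ have density $\prod_{j\ge1}e^{\zeta_j(X_j-X_{j-1})}$. Differentiating Eq.~\eqref{rec} shows that $\nabla X_j$ is a martingale under $\tilde\E$. Hence $A_j=\tilde\E[\nabla X_j^\t\nabla X_j]$ is positive semidefinite and nondecreasing, with trace at most $\sup\|\nabla_zh\|^2$.

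Let $B_j$ be the $\tilde\E$-mean of the sum of the row Hessians of $X_j$. A second differentiation gives $B_j+\zeta_{j+1}A_j=B_{j+1}+\zeta_{j+1}A_{j+1}$. By the heat equation, the gradient of $\Psi_E$ in the covariance of $\xi_j$ is $\frac12(B_j+\zeta_jA_j)$. Its gradient in $q_j$ is therefore $-\frac12(\zeta_{j+1}-\zeta_j)A_j$. With $A_{-1}=0$, the derivative along the segment from $q$ to $q'$ is
\[
\frac12\sum_{j=0}^r\tr\Big[(A_j-A_{j-1})\int_{\zeta_j}^1(q-q')\Big]\le\frac\delta2\tr A_r.\qedhere
\]
\end{proof}

Thus $\Psi_E(h,\cdot)$ is Lipschitz in $L^1$. We extend it, and the lemma, by continuity to all nondecreasing paths between $0$ and $I$.

\subsection{Overlaps at a near-maximizer}
Let $\tau\sim N^{3/4}$, and let $H_j$ be independent centered Gaussian fields with covariances $C_j(V^\t V')$. Take a random finite measure on $\mathcal O_N$ or $\mathcal O_N\times\mathbb N^r$ that is independent of these fields. Multiply it by $\exp(\sqrt\tau\sum_jx_jH_j(V))$, where $x\in[0,3]^{\mathbb N}$, and call the total mass $Z(x)$. Set
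\begin{equation}\label{pen}
F(x)=\E\ln Z(x)-2\tau\sum_j4^{-j}(x_j-1)^2 .
\end{equation}
Gaussian integration by parts gives $0\le\partial_j\E\ln Z\le2\cdot4^{-j}\tau x_j$. Hence $F(x)=\E\ln Z(0)+O(\tau)$. Also $F$ increases in $x_j$ on $[0,1]$ and decreases on $[2,3]$, so its maximum is attained in $[1,2]^{\mathbb N}$.

\begin{lemma}\label{overlap}
Suppose that $\E|\ln Z(x)-\E\ln Z(x)|\le C\sqrt N$ for all $x$. Let $x^N\in[1,2]^{\mathbb N}$ satisfy $F(x^N)\ge\max F-C$. Along a subsequence, the overlap $R_{12}$ at $x^N$ converges in law to $q^*(\zeta)$ for a path $q^*$ as in (C2). For $k$ fresh patterns of any block size and any $h\in\mathcal H$,
\begin{equation}\label{cav}
\E\ln\Big\langle\exp\sum_{i=1}^kh(y_i,G_iV)\Big\rangle\to k\,\Psi_E(h,q^*).
\end{equation}
\end{lemma}
\begin{proof}
Let $T=\sqrt\tau H_j$ and $Z_t=Z\langle e^{tT}\rangle$. For $0<t\le1$, near-maximality gives
\begin{equation}\label{second}
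D=\E\ln Z_t+\E\ln Z_{-t}-2\E\ln Z\le2\tau t^2+C .
\end{equation}
Put $a=(\E\ln Z_t-\E\ln Z_{-t})/2t$. Both variables $\ln\langle e^{\pm t(T-a)}\rangle$ have mean $D/2$ and mean absolute deviation at most $C\sqrt N$. By Jensen's inequality, $t\langle|T-a|\rangle\le\ln\langle e^{t(T-a)}+e^{-t(T-a)}\rangle$. Taking $t=N^{-1/8}$, we get
\begin{equation}\label{conc}
\E\langle|T-a|\rangle\le\tau t+C\sqrt N/t=o(\tau).
\end{equation}
Thus $\E\langle\Theta\,T(V^1)\rangle-\E\langle\Theta\rangle\E\langle T\rangle=o(\tau)$. Integration by parts gives
\[
\E\langle\Theta\,T(V^1)\rangle=\tau x_j^N\,\E\Big\langle\Theta\Big[\sum_{l\le k}C_j(R_{1l})-kC_j(R_{1,k+1})\Big]\Big\rangle .
\]
Since $x^N_j\ge1$, every subsequential limit of the overlap array satisfies Eq.~\eqref{GG}, and (C2) applies.

The bracket in Eq.~\eqref{cav} lies in a fixed compact subset of $(0,\infty)$, on which the logarithm is a uniform limit of polynomials. Each moment of the bracket is the mean of a fixed continuous function of finitely many overlaps. Evaluate these functions on the cascade array of $q\in\mathcal Q$, with diagonal blocks $I$. The results are the moments of the corresponding cascade average, in which $\xi_{r+1}$ is integrated inside the sum. By (C1), the mean logarithm of that average is $k\Psi_E(h,q)$, because the recursion is additive over independent patterns. Let $q\to q^*$ along the sequence in (C2).
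\end{proof}

\section{Derivation of the entropy}\label{appldp}
\begin{proposition}\label{bounds}
Let $h\in\mathcal H$ and $\psi\in\mathcal H^d$, and put $\bar\psi(V)=N^{-1}\sum_i\psi(y_i,G_iV)$. Then
\begin{align}
\limsup\frac1N\E\ln\int e^{n\nu_V(h)}dV&\le\mathcal P(h),\label{upper}\\
\liminf\frac1N\E\ln\int e^{n\nu_V(h)-N|\bar\psi(V)|^2/2}dV&\ge\inf_{v\in\R^d}\mathcal P(h-v\cdot\psi).\label{lower}
\end{align}
\end{proposition}

Replacing one pattern changes either exponent by at most $C$. By the bounded difference inequality and the Borel--Cantelli lemma, both bounds then hold almost surely without the expectation.

\subsection{Upper bound}
Fix $q\in\mathcal Q$ and $\delta>0$. For $P=(P_0,\dots,P_r)$ with $P_j\succeq0$, attach to each vertex of depth $j$ an $N\times K$ matrix with independent $\mathcal N(0,P_j)$ rows. Let $Y_\gamma$ be the sum of these matrices along the path to $\gamma$. For a standard Gaussian $N\times K$ matrix $X$, define $c_N$ by $\E(X^\t X/N)^{1/2}=c_NI$, so that $c_N\to1$.

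\emph{Step 1: no patterns.} We claim that
\begin{equation}\label{initial}
\frac1N\E\ln\sum_\gamma p_\gamma\int e^{c_N\sqrt N\tr V^\t Y_\gamma}dV\le\Psi_S(q)+\frac12\sum_{j=0}^r\tr\Big[P_j\Big(I-\int_{\zeta_j}^1q\Big)\Big].
\end{equation}
In the polar decomposition $X=V(X^\t X)^{1/2}$, the factors are independent and $V$ is uniform. Jensen's inequality given $V$ yields, for $\Lambda\succ0$,
\begin{align*}
\int e^{c_N\sqrt N\tr V^\t Y}dV&\le\E_X\exp\Big(\tr X^\t Y-\frac12\tr[(\Lambda-I)(X^\t X-NI)]\Big)\\
&=\exp\Big(\frac N2[\tr\Lambda-K-\ln\det\Lambda]+\frac12\tr Y\Lambda^{-1}Y^\t\Big).
\end{align*}
Set $\Lambda_0=\chi_0^{-1}$, $\Lambda_j=\Lambda_{j-1}+\zeta_jP_j$ and $\Lambda=\Lambda_r$. Call the left side of Eq.~\eqref{initial} $\mathcal I$. Apply (C1), bound the terminal value of the recursion as above, and use Eq.~\eqref{gauss}. This gives
\[
2\mathcal I-2\Psi_S(q)\le\tr\Lambda_r-K+\tr(\chi_0P_0-\Lambda_0q_0)+\sum_{j=1}^r\Big(\frac1{\zeta_j}-\frac1{\zeta_{j+1}}\Big)\ln\det(\Lambda_j\chi_j).
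\]
Now $\ln\det(\Lambda_j\chi_j)\le T_j:=\tr(\Lambda_j\chi_j)-K$, and $T_0=0$. The last sum is therefore at most $\sum_{j=1}^r(T_j-T_{j-1})/\zeta_j-T_r$. We have
\[
(T_j-T_{j-1})/\zeta_j=\tr[P_j\chi_j-\Lambda_{j-1}(q_j-q_{j-1})],\qquad\chi_r=I-q_r .
\]
Summation by parts gives $2\mathcal I-2\Psi_S(q)\le\sum_{j=0}^r\tr[P_j(\chi_j+\zeta_jq_j)]$. Since $\chi_j+\zeta_jq_j=I-\int_{\zeta_j}^1q$, the claim follows.

\emph{Step 2: a maximum principle.} For $t\in[0,\alpha]$, take a Poisson number of patterns with mean $tN$, and consider the measure
\[
p_\gamma\exp\Big(\sum_ih(y_i,G_iV)+c_N\sqrt N\tr V^\t Y_\gamma\Big)dV .
\]
Let $F(t,P,x)$ be the quantity~\eqref{pen} for this measure, and put
\[
\Gamma(t,P,x)=F(t,P,x)-\frac N2\sum_j\tr\Big[P_j\Big(I-\int_{\zeta_j}^1q\Big)\Big]-Nt\,[\Psi_E(h,q)+\delta].
\]
Choose $\varepsilon>0$ with $q+\varepsilon I\in\mathcal Q$. Equation~\eqref{initial} for that path gives $\Gamma\le CN-\frac12N\varepsilon(1-\zeta_r)\sum_j\tr P_j$. Also $\Gamma(0,0,\mathbf 1)\ge0$. Hence $\Gamma$ has a maximizer $(t^N,P^N,x^N)$ with $P^N$ bounded and $x^N\in[1,2]^{\mathbb N}$.

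The fluctuation hypothesis of Lemma~\ref{overlap} holds at $(t^N,P^N)$. To check it, include the patterns and the $H_j$ in the root variable. By (C1), $\ln Z$ is within $O(1)$ of $X_0$ in mean. The recursion is a contraction in the supremum norm, so the Poisson and Gaussian Poincar\'e inequalities give $\mathrm{Var}\,X_0\le CN$.

Suppose $t^N>0$ for infinitely many $N$, and take $q^*$ from Lemma~\ref{overlap} along these $N$. We have $\partial_tF=N\E\ln\langle e^{h(y,GV)}\rangle$ for a fresh pattern, and $\partial_t\Gamma\ge0$ at the maximizer. Hence
\begin{equation}\label{contra}
\Psi_E(h,q^*)\ge\Psi_E(h,q)+\delta .
\end{equation}
For a unit vector $v$, the right derivative of $F$ in $P_j$ in the direction $vv^\t$ is
\[
\tfrac12Nc_N^2\big[1-\E\langle v^\t R_{12}v\,1\{\gamma^1\wedge\gamma^2\ge j\}\rangle\big].
\]
The same derivative of $\Gamma$ is nonpositive. Therefore
\[
\int_{\zeta_j}^1v^\t qv\le\E\langle v^\t R_{12}v\,1\{\gamma^1\wedge\gamma^2\ge j\}\rangle+o(1)\le\int_{\zeta_j}^1v^\t q^*v+o(1).
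\]
The second inequality holds because the event has probability $1-\zeta_j$, and $v^\t q^*v$ is the quantile function of the limit of $v^\t R_{12}v$. The function $\zeta\mapsto\int_\zeta^1v^\t(q^*-q)v$ is concave between grid points and nonnegative at them. Thus $\int_\zeta^1(q-q^*)\preceq0$ for all $\zeta$, and Lemma~\ref{mono} contradicts Eq.~\eqref{contra}.

So $t^N=0$ for large $N$, and Eq.~\eqref{initial} gives $\Gamma(\alpha,0,\mathbf 1)\le N\Psi_S(q)+O(\tau)$. Replacing the Poisson number by $n$ costs $o(N)$. Since $q$ and $\delta$ are arbitrary, Eq.~\eqref{upper} follows.

\subsection{Lower bound}
Let $k_1,k_2,\dots$ be i.i.d. in $\{\lfloor\alpha\rfloor,\lfloor\alpha\rfloor+1\}$ with mean $\alpha$. In dimension $N$, use $k_1+\dots+k_N$ patterns, $\tau_N=N^{3/4}$, and the exponent
\begin{equation}\label{exponent}
\sum_ih(y_i,G_iV)-\frac N2|\bar\psi|^2+\tau_N\,b\cdot\bar\psi,\qquad b\in\R^d .
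\end{equation}
Let $F_N(x,b)$ be the quantity~\eqref{pen} for this system, minus $\tau_N|b|^2$. Let $F_N'(x,b)$ be defined exactly as $F_{N-1}(x,b)$, with the same number of patterns and the same constants, except that $V\in\mathcal O_N$ and the $G_i$ have $N$ columns. Write $\langle\cdot\rangle'$ for its Gibbs average.

Since $\bar\psi$ is bounded, these functions attain their maxima at bounded $b$. The estimates below are uniform in $x$ and in bounded $b$. The Efron--Stein and Gaussian Poincar\'e inequalities bound the variances of the log partition functions by $CN$. The left side of Eq.~\eqref{lower} equals $\liminf A_N/N$, where $A_N=\max F_N$.

\emph{Step 1: adding patterns.} Let $\psi_{\rm new}$ be the sum of $\psi$ over the $k_N$ new patterns. From $F_N'$ to $F_N$, the quadratic term changes by $\frac12|\bar\psi|^2-\bar\psi\cdot\psi_{\rm new}+O(1/N)$, where $\bar\psi$ refers to the old patterns. The terms containing $\tau$ contribute $o(1)$, because $\tau_N/N\to0$ and $\tau_N-\tau_{N-1}\to0$. Hence $|F_N-F_N'|\le C$, and
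\begin{equation}\label{addpattern}
F_N-F_N'\ge\E\ln\Big\langle\exp\sum_{i\ \rm new}\big(h-\bar\psi(V)\cdot\psi\big)(y_i,G_iV)\Big\rangle'-o(1).
\end{equation}

\emph{Step 2: adding a dimension.} Write the last row of $V\in\mathcal O_N$ as $\eta^\t/\sqrt N$. Under $dV$, $\eta$ converges in law to $\mathcal N(0,I)$. Given $\eta$, the other rows form $V'T_\eta$, where $V'$ is uniform on $\mathcal O_{N-1}$ and $T_\eta=(I-\eta\eta^\t/N)^{1/2}$. Let $Z_\eta$ be the partition function of the primed system on this slice. Then $Z_0$ has the law of the partition function in dimension $N-1$. We claim that
\begin{equation}\label{slice}
\E\ln Z_\eta\ge\E\ln Z_0-C|\eta|^2 .
\end{equation}

Since $\|T_\eta-I\|_{op}\le|\eta|^2/N\le1$, the overlaps on the two slices differ by at most $3|\eta|^2/N$. By Gaussian interpolation, replacing the fields $H_j$ by their values at $\eta=0$ costs at most $C\tau|\eta|^2/N$.

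Next stack the $G_i$ into $(G',g)$, where $g$ is the last column. As a function of the stacked matrix $(G_iV)_i$, the exponent~\eqref{exponent} has gradient of norm at most $C\sqrt N$ and Hessian of operator norm at most $C$. Moving from the slice $0$ to the slice $\eta$ shifts this matrix by $G'V'(T_\eta-I)+g\eta^\t/\sqrt N$. Apply Taylor's formula and Jensen's inequality under the Gibbs measure of the slice $0$. The term linear in $g$ has mean zero, because $g$ is independent of that measure. The other terms are at most $C|\eta|^2$ in mean, because $\E\|G'\|_{op}^2\le CN$. This proves Eq.~\eqref{slice}.

Let $g_\varepsilon(\eta)=(1+1/\varepsilon)^{K/2}e^{-|\eta|^2/2\varepsilon}$. The law of $\eta$ weighted by $g_\varepsilon$ has mass tending to $1$ and second moment tending to $K\varepsilon/(1+\varepsilon)$. Normalize this measure, and apply Jensen's inequality to the logarithm of the average of $Z_\eta$. With Eq.~\eqref{slice}, we obtain
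\begin{equation}\label{adddim}
F_N'-F_{N-1}\ge-\E\ln\langle g_\varepsilon(\eta)\rangle'-C\varepsilon-o(1),
\end{equation}
where $C$ does not depend on $\varepsilon$. Taking $\varepsilon=1$ shows that $F_N'\ge F_{N-1}-C$.

\emph{Step 3: choice of parameters.} The increments $A_N-A_{N-1}$ are thus bounded below. Pass to a subsequence on which they converge to a limit at most $\liminf A_N/N$. Let $(x^N,b^N)$ maximize $F_{N-1}$, with $x^N\in[1,2]^{\mathbb N}$. Then
\[
F_N'(x^N,b^N)\ge A_{N-1}-C\ge A_N-C\ge\max F_N'-C .
\]
Lemma~\ref{overlap} therefore applies to $\langle\cdot\rangle'$ and provides a path $q^*$. Near-maximality in $b$ also gives Eq.~\eqref{second}, and hence Eq.~\eqref{conc}, when $T$ is a coordinate of $\tau\bar\psi$. Along a further subsequence, $\E\langle|\bar\psi-v|\rangle'\to0$ for a deterministic $v\in\R^d$. By Eq.~\eqref{cav}, the right side of Eq.~\eqref{addpattern} tends to $\alpha\Psi_E(h-v\cdot\psi,q^*)$.

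\emph{Step 4: a dimension acts as a pattern.} The law of the primed Gibbs measure is invariant under rotations of $\R^N$. In Eq.~\eqref{adddim} we may thus replace $\eta$ by $\sqrt N\,V^\t\xi/|\xi|$, for a fresh standard Gaussian vector $\xi$. We have $\sqrt N/|\xi|\to1$ in probability, and $\sup_z|g_\varepsilon(tz)-g_\varepsilon(z)|\to0$ as $t\to1$. For $\delta>0$, Eq.~\eqref{cav} with block size one gives
\[
\limsup\E\ln\langle g_\varepsilon(\eta)\rangle'\le\Psi_E\big(\ln(g_\varepsilon+\delta),q^*\big).
\]
For $q\in\mathcal Q$, (C1) and the convexity of $a\mapsto\ln(1+\delta/a)$ give
\[
\Psi_E\big(\ln(g_\varepsilon+\delta),q\big)\le\Psi_E(\ln g_\varepsilon,q)+e_\varepsilon(\delta),\qquad e_\varepsilon(\delta)=\E\ln\big(1+\delta/g_\varepsilon(z)\big),
\]
where $z\sim\mathcal N(0,I)$. By dominated convergence, $e_\varepsilon(\delta)\to0$ as $\delta\to0$. Apply Eq.~\eqref{gauss} repeatedly, starting from $A=\varepsilon I$. The successive matrices are $\chi_j+\varepsilon I$, which are $1+\varepsilon$ times the matrices $\chi_j$ of the path $\tilde q=q/(1+\varepsilon)$. The result is the identity
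\[
\Psi_E(\ln g_\varepsilon,q)=-\Psi_S(\tilde q).
\]

Finally, $A_N-A_{N-1}\ge(F_N-F_{N-1})(x^N,b^N)$. Add Eqs.~\eqref{addpattern} and~\eqref{adddim}. Given $\varepsilon$ and $\delta$, take $q\in\mathcal Q$ close enough to $q^*$ and use the Lipschitz continuity of $\Psi_E$. We obtain
\[
\liminf A_N/N\ge\alpha\Psi_E(h-v\cdot\psi,\tilde q)+\Psi_S(\tilde q)-C\varepsilon-e_\varepsilon(\delta)\ge\mathcal P(h-v\cdot\psi)-C\varepsilon-e_\varepsilon(\delta).
\]
Let $\delta\to0$ and then $\varepsilon\to0$. This proves Eq.~\eqref{lower}.

\subsection{Proof of Theorem~\ref{ldp}}
Almost surely, for large $N$, the stacked matrix of the $G_i$ has operator norm at most $C\sqrt N$, and $\sum_i|y_i|^2\le Cn$. All the $\nu_V$ then lie in the compact set $\mathcal K=\{\nu:\nu(|y|^2+\|z\|^2)\le C\}$.

If $S(\nu)<t$, choose $h$ with $\mathcal P(h)-\alpha\nu(h)<t$. This inequality defines an open neighborhood of $\nu$. By Eq.~\eqref{upper} and Markov's inequality, its volume is at most $e^{N(t+o(1))}$. Covering $F\cap\mathcal K$ by finitely many such neighborhoods proves the upper bound.

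Let $\nu\in O$ with $S(\nu)>-\infty$. There are $\psi_0\in\mathcal H^d$ and $\delta>0$ such that $\nu(\psi_0)=0$ and $O\supset\{\nu':|\nu'(\psi_0)|<\delta\}$. Apply Eq.~\eqref{lower} with $h=0$ and $\psi=\kappa\psi_0$. Since $\nu(\psi)=0$, Eq.~\eqref{entropy} gives $\mathcal P(-v\cdot\psi)\ge S(\nu)$ for every $v$. Therefore
\[
\Vol(O)+e^{-n^2\kappa^2\delta^2/2N}\ge e^{N(S(\nu)-o(1))},
\]
and a large $\kappa$ gives the lower bound. The topology has a countable base, so countably many of these neighborhoods suffice for all $O$ and $F$. One null set thus serves for all of them.

The lower bound shows that $\mathcal A\subset\mathcal K$. It also shows that each ball centered in $\mathcal A$ eventually contains some $\nu_V$, which by compactness gives one half of the Hausdorff convergence. For the other half, the map $V\mapsto\nu_V$ is $C$-Lipschitz. A ball of radius $\delta\le1$ in $\mathcal O_N$ has measure at least $(\delta/3\sqrt K)^{NK}$, by homogeneity and the volumetric covering bound. Suppose some $\nu_V$ is at distance at least $\varepsilon$ from $\mathcal A$ for infinitely many $N$. The closed set of measures at distance at least $\varepsilon/2$ then has volume at least $e^{-CN}$ for these $N$, contradicting the upper bound.

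The last identity follows from Varadhan's lemma~\cite{DZ} and Proposition~\ref{bounds} with $\psi=0$. \qed

\section{Free energy of the machine}\label{appmain}
This appendix proves Theorem~\ref{main}. We work on the event where Theorem~\ref{ldp}, in dimension $N-J$, holds for every fixed $K$.

\subsection{Reduction to all pairs}
Consider well-mixed reuse. If $|s_i|,|s_j'|\le1$, the averages of $s_is_j'$ over $\mathcal G$ and over $[n]^2$ differ by at most $4\,\mathrm{disc}(\mathcal G)$. Indeed, the positive and negative parts of $s$ and $s'$ are mixtures of indicators. Next, $1\{c_i=c,c_j=c'\}\,[D^2_W(x_i,x_j)]^p$ is a linear combination of such products, and the absolute values of its coefficients sum to at most $4^p$. Approximate each $\ell_{cc'}$ uniformly by a polynomial. It follows that replacing $\mathcal G$ by $[n]^2$ changes $\mathcal L$ by $o(N)$, uniformly in $W$ and $K$.

Under either pairing rule we therefore have, for fixed $K$ and uniformly in $W$,
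\begin{equation}\label{reduce}
\mathcal L(W)/N=\alpha\mathcal E(\omega(W))+\frac{\lambda_w}{2K}(\|M\|^2+\tr\Sigma)+o(1).
\end{equation}

\subsection{Fixed width}
Let $\beta<\infty$ and $\mathsf P_0=\mathcal N(0,I_N/\beta\lambda_w)$. Under $\mathsf P_0^{\otimes K}$, the variables $M,\Sigma,V$ are independent and $V$ is uniform. By Cram\'er's theorem, $(M,\Sigma)$ obeys a large deviation principle with the good rate function
\[
\frac{\beta\lambda_w}2(\|M\|^2+\tr\Sigma)-\frac12\ln\det(\beta\lambda_w\Sigma)-\frac K2 .
\]
By Theorem~\ref{ldp}, $\omega$ obeys one with this rate minus $S(\nu)$. Apply Varadhan's lemma~\cite{DZ} to the bounded continuous function $-\beta K\alpha\mathcal E$, and restore the normalization $(2\pi/\beta\lambda_w)^{NK/2}$. We get $f_{N,K}\to f_K$. We also get a large deviation principle for the Gibbs law of $\omega$, with the good rate function
\begin{equation}\label{rate}
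\beta K(\mathcal F_K-f_K).
\end{equation}
This proves (b) and the compactness of the set of minimizers.

Let $\beta=\infty$. If $\mathcal L(W)/N$ is bounded, so is $(M,\Sigma)$. By Theorem~\ref{ldp} and Eq.~\eqref{reduce}, such a sequence $\omega(W)$ has limit points, and $\mathcal F_K$ at a limit point is the corresponding limit of $\mathcal L(W)/N$. Conversely, every $(M,\Sigma,\nu)$ with $\nu\in\mathcal A$ is approached by a suitable choice of $V$. The same conclusions follow.

\subsection{Uniformity in the width}
For a probability measure $\rho$ on $\R^N$, let $\mathcal R(\rho)$ be the pair term of $\mathcal L$, with the average over neurons in $D_W^2$ replaced by an average over $\rho$. The function $\mathcal R$ is convex. The pair term itself is $\mathcal R(\rho_W)$, where $\rho_W=K^{-1}\sum_k\delta_{w_k}$. For $\beta<\infty$ and a law $\Pi$ of $W$, define
\begin{equation}\label{gibbs}
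\begin{aligned}
\mathcal J_K(\Pi)&=\E_\Pi\mathcal R(\rho_W)+\frac{\KL(\Pi\|\mathsf P_0^{\otimes K})}{\beta K}-\frac N{2\beta}\ln\frac{2\pi}{\beta\lambda_w}\\
&=Nf_{N,K}+\frac{\KL(\Pi\|\mathsf G_K)}{\beta K},
\end{aligned}
\end{equation}
where $\mathsf G_K$ is the Gibbs measure. Put
\[
Nf_{N,\infty}=\inf_\rho\big[\mathcal R(\rho)+\beta^{-1}\KL(\rho\|\mathsf P_0)\big]-\frac N{2\beta}\ln\frac{2\pi}{\beta\lambda_w}.
\]
Given $\Pi$, take $\rho=\E_\Pi\rho_W$. Convexity of $\mathcal R$, together with superadditivity and convexity of relative entropy, gives $\mathcal J_K(\Pi)\ge Nf_{N,\infty}$. Given $\rho$, take $\Pi=\rho^{\otimes K}$. Each $D^2_W$ is then an average of $K$ i.i.d. variables in $[0,4]$, so its standard deviation is at most $2/\sqrt K$. Hence
\begin{equation}
0\le f_{N,K}-f_{N,\infty}\le\frac{2Ln}{N\sqrt K}\qquad\text{for all }N,K .
\end{equation}
For $\beta=\infty$ the same proof applies with $Nf_{N,\infty}=\inf_\rho[\mathcal R(\rho)+\frac{\lambda_w}2\rho(|w|^2)]$.

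Since $f_{N,k}\to f_k$ for each $k$, the sequence $f_{N,\infty}$ converges to some $f_\infty$, and $0\le f_k-f_\infty\le2\alpha L/\sqrt k$. For $K\ge k$, both $|f_{N,K}-f_{N,k}|$ and $|f_K-f_k|$ are at most $C/\sqrt k$. This proves (a).

\subsection{Test observables at growing width}
The set $\mathcal T$ is nonempty and compact. Let $\beta<\infty$, and suppose (c) fails. Then for some $\delta>0$, along a subsequence, the event $\mathrm{dist}(\epsilon_g(W),\mathcal T)\ge2\delta$ has Gibbs probability at least $\delta$. Let $\Pi$ be the Gibbs measure conditioned on this event. It is exchangeable in the neurons, and $\mathcal J_K(\Pi)\le Nf_{N,K}+C$.

Let $\Pi_k$ be the law of the first $k$ neurons. By exchangeability and the chain rule, $\KL(\Pi_k\|\mathsf P_0^{\otimes k})/k$ is nondecreasing in $k$. Sampling $k$ neurons without replacement changes each squared distance by at most $2/\sqrt k$ in mean. Thus $\mathcal J_k(\Pi_k)\le\mathcal J_K(\Pi)+2Ln/\sqrt k$. By Eq.~\eqref{gibbs}, part (a) and $f_\infty\le f_k$,
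\[
\limsup N^{-1}\KL(\Pi_k\|\mathsf G_k)\le2\alpha\beta L\sqrt k .
\]
The sampling also changes $\epsilon_g$ by at most $C/\sqrt k$ in mean. For large $k$, the closed set $\mathcal B_k=\{\omega:\mathrm{dist}(\epsilon_g(\omega),\mathcal T)\ge\delta\}$ therefore has $\Pi_k$-probability at least $1/2$. This gives $\KL(\Pi_k\|\mathsf G_k)\ge-\frac12\ln\mathsf G_k(\mathcal B_k)-\ln2$. Equation~\eqref{rate} now yields
\begin{equation}\label{near}
\inf_{\mathcal B_k}\mathcal F_k\le f_k+C/\sqrt k .
\end{equation}
Letting $k\to\infty$ produces a point of $\mathcal T$ at distance at least $\delta$ from $\mathcal T$, which is impossible.

For $\beta=\infty$, take a minimizer with $\mathrm{dist}(\epsilon_g(W),\mathcal T)\ge2\delta$, and let $W'$ consist of $k$ of its neurons chosen at random. The variable $\mathcal L(W')/N-f_{N,k}$ is nonnegative, with mean at most $2\alpha L/\sqrt k+o(1)$. By Markov's inequality, some $W'$ has $\omega(W')\in\mathcal B_k$ and $\mathcal L(W')/N\le f_k+6\alpha L/\sqrt k+o(1)$. A limit point of $\omega(W')$ gives Eq.~\eqref{near} again. \qed

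\section{Alignment with the signal}\label{appreuse}
This appendix proves Theorem~\ref{reuse}.

\subsection{Disjoint pairs}
We use the second moment argument for clustering~\cite{Banks}. The loss sees a pair only through $(x_1,x_2,\sigma)$, where $\sigma=c_1c_2$. Given $\sigma$, the sign $c_1$ is uniform and $x_1-\sigma x_2$ is independent noise. All information on $u$ is in
\[
\sqrt{N/2}\,(x_1+\sigma x_2)/\Delta=c_1\vartheta u+g,\qquad\vartheta=\sqrt2\,m/\Delta,\quad g\sim\mathcal N(0,I_N).
\]
Let $\mathsf L_u$ be the likelihood ratio of these $n$ vectors against pure noise, and let $\mathsf L=\E_u\mathsf L_u$. Under pure noise,
\[
\E\,\mathsf L_u\mathsf L_{u'}=\cosh^n(\vartheta^2u\cdot u')\le e^{n\vartheta^4(u\cdot u')^2/2}.
\]
Under the true law, $\mathsf L<\varepsilon$ has probability at most $\varepsilon$. Two independent posterior samples $u^1,u^2$ therefore satisfy
\[
\Pr(|u^1\cdot u^2|>\delta)\le\varepsilon+\varepsilon^{-1}\E\big[e^{n\vartheta^4s^2/2}1\{|s|>\delta\}\big],
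\]
where $s$ is the scalar product of two independent uniform unit vectors. Its density is at most $C\sqrt Ne^{-(N-3)s^2/2}$. Since $\alpha\vartheta^4<1$, the expectation tends to zero, and so $\E(u^1\cdot u^2)^2\to0$. Let $A$ be the posterior mean of $uu^\t$. Given the observations, $W$ is independent of $u$. Hence
\[
\E\frac{|W^\t u|^2}{\|W\|^2}\le\E\|A\|\le\big[\E(u^1\cdot u^2)^2\big]^{1/2}\to0 .
\]

\subsection{Reused samples}
Put $\bar x=n^{-1}\sum_ic_i\sqrt Nx_i$ and $\hat x=\bar x/|\bar x|$. Then $|\bar x|^2\to\lambda_c/2\alpha$ and $u\cdot\hat x\to\cos\theta_*$. For uniform $u$, the posterior is invariant under rotations that fix $\bar x$. Any unit estimator $\hat w$ thus has $u\cdot\hat w=(\hat x\cdot\hat w)\cos\theta_*+o(1)$ in probability. This is the optimality of $\theta_*$ stated in the main text.

\emph{Step 1: a bound on one neuron.} Take $K=B=1$, and let $h\in\mathcal H$ be $\kappa$-Lipschitz in $z$. Write $\bar h=\E h(y,z)$, with $z$ an independent standard Gaussian. For the constant path $q_0=1-\chi$, we have $\Psi_S\le1/(2\chi)$, and Gaussian concentration gives $\Psi_E(th,q)\le t\bar h+t^2\kappa^2\chi/2$. Choose $\chi=1/(t\kappa\sqrt\alpha)$ and let $t\to\infty$ in Eq.~\eqref{entropy}. We find
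\[
\nu(h)\le\bar h+\kappa/\sqrt\alpha\qquad(\nu\in\mathcal A),
\]
which is a form of the Wasserstein bound of Ref.~\cite{MZ22}.

Apply this to $h=\pm c\tanh((cm+\Delta\bar g)M+\Delta\sqrt\Sigma\,z)$, for which $|\bar h|\le m|M|$. Let $A(w)=n^{-1}\sum_ic_i\tanh(w\cdot x_i)$. By Theorem~\ref{ldp},
\begin{equation}\label{corr}
\alpha A(w)^2\le\big(\sqrt\alpha\,m|M|+\Delta\sqrt\Sigma\big)^2+o(1)=\frac{\lambda_c|w|^2}{2N}\cos^2(\theta(w)-\theta_*)+o(1).
\end{equation}
The error is uniform for bounded $(M,\Sigma)$ by compactness. For large $(M,\Sigma)$ the bound is trivial, since $|A|\le1$.

\emph{Step 2: a lower bound on the loss.} By Appendix~\ref{appmain}, we may use all pairs. The hinge cost satisfies
\[
0\le\ell_{cc'}(t)-\ell_{cc'}(0)-cc't/2\le t^2/d_F .
\]
Since $n^{-1}\sum_ic_i\to0$, the average of $c_ic_j[\tanh(w\cdot x_i)-\tanh(w\cdot x_j)]^2/2$ over all pairs is $-A(w)^2+o(1)$, uniformly in $w$. With Eq.~\eqref{corr}, uniformly in $K$ and $W$,
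\begin{equation}\label{losslow}
\frac{\mathcal L(W)-\mathcal L(0)}N\ge\frac1{2NK}\sum_k|w_k|^2\big[\lambda_w-\lambda_c\cos^2(\theta(w_k)-\theta_*)\big]-o(1).
\end{equation}

\emph{Step 3: a trial layer.} Set every neuron equal to $w=t\sqrt N\hat x$. The numbers $c_i\,w\cdot x_i/t$ have average $|\bar x|$. A Gaussian sample mean is independent of the residuals, so their deviations from $|\bar x|$ are distributed as $n$ independent $\mathcal N(0,\Delta^2)$ variables minus their average. Their empirical fourth moment is thus almost surely bounded. It follows that $A(w)=t|\bar x|+O(t^2)$, and that the remainder in the hinge cost contributes $O(t^4)$. Hence
\[
\frac{\mathcal L(W)-\mathcal L(0)}N\le\frac{t^2}2(\lambda_w-\lambda_c)+O(t^3)+o(1).
\]
For a small fixed $t$, this is eventually below a negative constant that does not depend on $K$. For large $N$, the sum in Eq.~\eqref{losslow} is therefore negative at every minimizer. Rearranging gives (b). \qed

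\end{document}
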